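\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\RTIME}{\mathrm{RTIME}}
\newcommand{\calD}{\mathcal{D}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{A short proof that properly learning decision trees\\ with queries is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Koch, Strassle, and Tan (2023) that properly PAC learning decision trees with queries is NP-hard, even for constant error. We start from the same {\sc VertexCover} instances as they do, but use a new target function, which on the support of our distribution is the AND of two ORs. The lower bound then comes from counting leaves. This one count replaces both the hardness distillation of the original proof and the patch-up argument of its later simplification (Koch--Strassle--Tan 2024).

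The same reduction needs only quasilinearly many variables if the target may have quadratic size. Applied to hypergraphs, it recovers hardness for hypotheses within any constant factor of the target's size, with no XOR lemma.
\end{abstract}

\section{Introduction}

A proper learner for decision trees is promised that an unknown function $f$ has a small decision tree, and must find an equally small tree that approximates $f$ under a distribution $\calD$. When the learner sees only random examples, a few lines suffice to show that this is NP-hard. When it may also query $f$ at points of its choice, the question stayed open for three decades, until Koch, Strassle, and Tan proved the following.

\medskip
\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}[\cite{KST23}]\label{thm:main}
For some absolute constant $\eps>0$, a time-$t(n)$ algorithm for the task below implies that $\SAT\in\RTIME(\poly(t(n^2\polylog n)))$.

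The algorithm has query access to a function $f:\zo^n\to\zo$ with a decision tree of size $s=O(n)$, and receives examples drawn from a distribution $\calD$ and labeled by $f$. It must find, with high probability, a size-$s$ decision tree whose error under $\calD$ is at most $\eps$.
\end{theorem}
\end{tcolorbox}

\paragraph{This work.} We give a simpler proof of Theorem~\ref{thm:main}, with the same parameters. It consists of one definition and one lemma, followed by the usual simulation of the learner, and is contained in Section~\ref{sec:reduction}. Its only outside ingredient is the inapproximability of {\sc VertexCover} on bounded-degree graphs, on which both earlier proofs also rest.

\subsection{Background and Context}

\paragraph{The original proof.} The target in~\cite{KST23} is $\ell$-{\sc IsEdge}, an edge indicator function in which every vertex has $\ell$ duplicate variables. Its tree size is first lower bounded over a small set of inputs by {\sl hardness distillation}, a method that combines certificate complexity with counts of the relevant variables of subfunctions. The bound is then made robust to constant error by way of {\sc PartialVertexCover}.

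\paragraph{The second proof.} The simplest earlier proof that we know of is due to the same authors~\cite{KST24a}. It keeps $\ell$-{\sc IsEdge} and removes the need for {\sc PartialVertexCover}. It imports the zero-error lower bound of~\cite{KST23} and extends it to constant error using a {\sl patch up lemma}, a {\sl hard distribution lemma}, and an analysis of the sensitivity and certificate complexity of the target. Our proof has no zero-error stage and uses none of these tools.

\subsection{Other related work}

\paragraph{Learning from random examples.} Hardness without queries goes back to~\cite{PV88,Hau88} and was extended to larger hypotheses in~\cite{HJLT96,ABFKP08,KST24b}, among other works. Vardi~\cite{Var26} recently ruled out even improper polynomial-time learners, assuming subexponential hardness of LWE. With queries, improper learning takes polynomial time~\cite{Bsh93}.

\paragraph{DNF formulas.} Feldman~\cite{Fel06} proved the NP-hardness of properly learning DNFs with queries, for inverse-polynomial error. Two older ideas about DNFs are related to our construction. One is that taking an AND of functions on disjoint variables can multiply the number of terms required, a folklore fact used for hardness of learning in~\cite{ABFKP08}. The other is Gimpel's use of fresh variables to pass from a partial function to a total one~\cite{Gim65} (see also~\cite{AHMPS08}), although his gadget differs from ours.

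\subsection{Technical remarks about our proof}

The following extensions are proved in Section~\ref{sec:further} and are not needed for Theorem~\ref{thm:main}.

\paragraph{Fewer variables.} An $n$-vertex graph gives us a target on $O(n)$ variables, compared with $\Theta(n^2)$ in the earlier proofs. The reduction from $\SAT$ therefore uses quasilinearly many variables, as asked for in~\cite[Section~3]{KST23}, provided that $s$ may be quadratic in the number of variables.

\paragraph{Larger hypotheses.} Theorem~1 of~\cite{KST24a} gives NP-hardness when the hypothesis may exceed size $s$ by any constant factor, and is proved with a new XOR lemma. We recover this NP-hardness by running our reduction on hypergraphs and citing the inapproximability of {\sc SetCover}. Our lower bound also applies to DNF hypotheses.

\section{Technical Overview}

\subsection{Why queries are an obstacle}

Let $G$ be a graph with $n$ vertices and $m$ edges. The classical reduction (see~\cite{Hau88}) labels the indicator string of each edge by $1$ and the all-zeros string by $0$. If $C$ is a vertex cover of size $k$, then $\bigvee_{v\in C}x_v$ is a size-$k$ tree that fits these labels. However, the reduction does not know $C$, so it cannot answer queries to this function.

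We take from~\cite{KST23} the following plan for getting around this. Let the target check whether $x$ is exactly an edge indicator, so that its definition does not mention $C$. This check costs up to about $mn$ nodes, which hides the dependence on $k$. Then introduce a parameter $\ell$ that multiplies the cost of the cover but not the cost of the check.

In~\cite{KST23} the last step is done by duplicating vertices. The tree size becomes roughly $\ell(k+m)$, and the lower bound has to account for nearly all of the $\ell m$ nodes before it says anything about $k$.

\subsection{Overview of our proof}

We add a single block $y$ of $\ell$ variables, shared by all the vertices. On the support of our distribution, the target agrees with
\[
\Big(\bigvee_{v\in C}x_v\Big)\wedge\Big(\bigvee_{j\in[\ell]}y_j\Big)
=\bigvee_{v\in C,\ j\in[\ell]}(x_v\wedge y_j)
\]
for every vertex cover $C$. The tree size is governed by the $k\ell$ terms on the right.

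\medskip
\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{itemize}
\item[$\circ$] Yes case: A tree can output $1$ as soon as it has seen a $1$ in each block. It checks for an edge indicator only when $y$ is all zeros, so the cost of the check does not grow with $\ell$.
\item[$\circ$] No case: Tag each leaf with a pair $(v,j)$ such that its path sees $x_v=y_j=1$, if there is one. For a typical $j$, the vertices paired with $j$ cover almost all edges. The leaves thus list $\ell$ approximate vertex covers.
\end{itemize}
\end{tcolorbox}

\section{Discussion and future work}

Under the randomized Exponential Time Hypothesis~\cite{IPZ01}, Corollary~\ref{cor:few} gives a lower bound of $2^{n/\polylog n}$ for targets of size $n^2$. This is close to the $2^{O(n)}$ time taken by dynamic programming. For targets of size $O(n)$ we obtain only $2^{\sqrt n/\polylog n}$, as does~\cite{KST23}. The quadratic loss comes from the $mn$ nodes spent on recognizing edge indicators. We do not know whether it can be avoided, or whether queries allow size-$s$ trees to be properly learned in time $\poly(n)\cdot 2^{\tilde O(\sqrt s)}$ for constant error.

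\section{Preliminaries}

\paragraph{Notation.} Graphs $G=(V,E)$ have vertex set $V=[n]$ and $m$ edges, and $\VC(G)$ is the minimum size of a vertex cover. For $e\in E$ and $j\in[\ell]$, the strings $\Ind[e]\in\zo^n$ and $\Ind[j]\in\zo^\ell$ are the indicators of $e$ and $\{j\}$. The probability that $f$ and $g$ disagree on a draw from $\calD$ is written $\dist_\calD(f,g)$.

\paragraph{Decision trees.} As in~\cite{KST23}, the size $|T|$ counts internal nodes, so $T$ has $|T|+1$ leaves. ``Size $s$'' means size at most $s$. We allow a path to query a variable twice, since repeated queries can be removed without increasing the size.

\paragraph{Learning.} The learner is given $s$ and must succeed with probability at least $2/3$. As usual, time bounds $t$ are nondecreasing and time-constructible, with $t(n)\ge n$.

\subsection{Hardness of Vertex Cover}

Composing quasilinear PCPs~\cite{BS08,Din07} with the linear-size reductions of Papadimitriou and Yannakakis~\cite{PY91} gives the following standard result.

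\begin{theorem}[\cite{PY91,Din07,BS08}]\label{thm:vc}
There are a rational $\delta>0$, an integer $d$, and a polynomial-time reduction with the following properties. It maps a $\SAT$ instance $\varphi$ of length $L$ to a number $k\in\mathbb{N}$ and a graph $G$ with $O(L\polylog L)$ vertices and maximum degree at most $d$, such that:
\begin{itemize}
\item[$\circ$] if $\varphi$ is satisfiable, then $\VC(G)\le k$;
\item[$\circ$] if $\varphi$ is unsatisfiable, then $\VC(G)>(1+\delta)k$.
\end{itemize}
\end{theorem}

We may assume that $1\le m\le dk$ and $k\le n$. Indeed, if $m=0$ or $k>n$ then $\VC(G)\le k$, and if $m>dk$ then $\VC(G)>k$. In each of these cases $\varphi$ is decided at once.

\section{A reduction from {\sc VertexCover} to learning with queries}
\label{sec:reduction}

\subsection{The target function and the hard distribution}

\begin{definition}\label{def:target}
Let $G$ be a graph with at least one edge and let $\ell\ge1$. Define $f:\zo^n\times\zo^\ell\to\zo$ by
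\[
f(x,y)=
\begin{cases}
0 & \text{if } x=0^n,\\
0 & \text{if } y=0^\ell \text{ and } x=\Ind[e] \text{ for some } e\in E,\\
1 & \text{otherwise.}
\end{cases}
\]
The distribution $\calD$ picks a uniformly random pair $(e,j)\in E\times[\ell]$ and returns a uniformly random one of the three inputs
\begin{equation}\label{eq:triple}
(\Ind[e],\Ind[j]),\qquad (\Ind[e],0^\ell),\qquad (0^n,\Ind[j]). \tag{$\star$}
\end{equation}
The values of $f$ on these inputs are $1$, $0$, and $0$ respectively.
\end{definition}

\subsection{Decision tree complexity of the target}

\begin{lemma}\label{lem:main}
Let $f$ and $\calD$ be as in Definition~\ref{def:target}.
\begin{itemize}
\item[$\circ$] Yes case: If $\VC(G)\le k$, then $f$ has a decision tree of size $k\ell+(m+1)n$.
\item[$\circ$] No case: Every decision tree $T$ with $\dist_\calD(T,f)\le\eps$ satisfies $|T|\ge\ell\cdot(\VC(G)-3\eps m)$.
\end{itemize}
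\end{lemma}

\begin{proof}[Proof of the Yes case]
Let $C$ be a vertex cover of size at most $k$, and order the vertices so that those in $C$ come first. Let $E_v$ be the set of edges whose first vertex is $v$.

The tree queries the bits of $x$ in this order until it finds a $1$, and outputs $0$ if there is none. This takes $n$ nodes. Suppose that the first $1$ is $x_v$.
\begin{enumerate}
\item If $v\notin C$, output $1$. This is correct because $x$ is nonzero and, being zero on $C$, is not an edge indicator.
\item If $v\in C$, query $y_1,\ldots,y_\ell$ and output $1$ on seeing a $1$. This takes $\ell$ nodes.
\item If $v\in C$ and $y$ turns out to be $0^\ell$, then $f(x,y)=0$ exactly when $x\in\{\Ind[e]:e\in E_v\}$. Read $x$ from the start. Output $1$ as soon as the bits read are not a prefix of any string in this set, and output $0$ if that never happens. This takes one node for each proper prefix, so at most $n|E_v|$ nodes.
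\end{enumerate}
The sets $E_v$ are disjoint, so the total size is at most $n+k\ell+mn$.
\end{proof}

\begin{proof}[Proof of the No case]
For each leaf of $T$ whose path sets some $x_v$ to $1$ and some $y_j$ to $1$, choose one such pair $(v,j)$ as the {\sl tag} of that leaf. Let $C_j=\{v:(v,j)\text{ is the tag of some leaf}\}$. The leaf reached by the all-zeros input has no tag, so
\[
\sum_{j\in[\ell]}|C_j|\le|T|.
\]

Call a pair $(e,j)$ {\sl good} if $T$ is correct on all three inputs in~\eqref{eq:triple}, and {\sl bad} otherwise. We claim that $C_j$ covers $e$ whenever $(e,j)$ is good. The path of $(\Ind[e],\Ind[j])$ must query $y_j$, or else $(\Ind[e],0^\ell)$ would reach the same leaf. It must also query some $x_v$ with $v\in e$, or else $(0^n,\Ind[j])$ would. Its leaf therefore has a tag. The only variables equal to $1$ in this input are $y_j$ and the $x_v$ with $v\in e$, so the tag is $(v,j)$ for some $v\in e$. This proves the claim.

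Let $b_j$ be the number of edges $e$ for which $(e,j)$ is bad. Adding to $C_j$ one vertex from each of these edges gives a vertex cover, so $\VC(G)\le|C_j|+b_j$. Each bad pair contributes at least $1/(3m\ell)$ to the error of $T$, so $\sum_j b_j\le3\eps m\ell$. Summing over $j$ gives
\[
\ell\cdot\VC(G)\le|T|+3\eps m\ell.\qedhere
\]
\end{proof}

\subsection{Learning consequence: Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\delta$ and $d$ be as in Theorem~\ref{thm:vc}, and set $\eps=\delta/(4d)$.

\medskip\noindent{\bf The reduction.}
Given $\varphi$ of length $L$, compute $(G,k)$ using Theorem~\ref{thm:vc}. Take $f$ and $\calD$ from Definition~\ref{def:target} with $\ell=\lceil 2n/\eps\rceil$, and let
\[
s=k\ell+(m+1)n\le\ell\cdot(k+\eps m)=O(n^2).
\]
Since $s\ge n+\ell$, we can add dummy variables to bring the number of variables up to $N=s$. The target ignores these variables and $\calD$ sets them to $0$. (If the learner requires $s\le cN$ for a constant $c<1$, take $N=\lceil s/c\rceil$.)

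Run the learner with size parameter $s$ for at most $t(N)$ steps, and set the dummy variables in its output to $0$. This does not increase the size or change the error. Accept if and only if the result is a decision tree $T$ with $|T|\le s$ and $\dist_\calD(T,f)\le\eps$.

\medskip\noindent{\bf Runtime.}
Knowing only $G$, we can answer a query or draw an example in $\poly(N)$ time. We compute $\dist_\calD(T,f)$ exactly by going through the $m\ell$ triples in~\eqref{eq:triple}. Since $N=O(L^2\polylog L)$, the total time is $\poly(t(L^2\polylog L))$.

\medskip\noindent{\bf Correctness.}
If $\varphi$ is satisfiable, then $f$ has a size-$s$ tree by the Yes case of Lemma~\ref{lem:main}. The learner's promise holds, so we accept with high probability. Conversely, if we ever accept, then the No case gives
\[
\VC(G)\le\frac{s}{\ell}+3\eps m\le k+4\eps m\le k+4\eps dk=(1+\delta)k,
\]
and so $\varphi$ is satisfiable. The error is therefore one-sided, as $\RTIME$ requires.
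\end{proof}

\section{Further consequences of the reduction}
\label{sec:further}

\begin{corollary}[Quasilinearly many variables]\label{cor:few}
If the task in Theorem~\ref{thm:main} can be solved in time $t(n)$ for all $s\le n^2$, then $\SAT\in\RTIME(\poly(t(n\polylog n)))$.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, pad only to $N=\max\{n+\ell,\lceil\sqrt s\,\rceil\}$ variables. Then $s\le N^2$ and $N=O(L\polylog L)$.
\end{proof}

\begin{corollary}[Any constant factor; cf.~{\cite[Theorem~1]{KST24a}}]\label{cor:factor}
For every integer $A\ge1$ there is an $\eps>0$ for which the following holds. If the task in Theorem~\ref{thm:main}, relaxed to allow hypotheses of size $As$, can be solved in time $t(n)$, then $\SAT\in\RTIME(\poly(t(\poly(n))))$.
\end{corollary}

\begin{proof}
Definition~\ref{def:target} and Lemma~\ref{lem:main} use only that each edge is a nonempty set of vertices, so they apply to hypergraphs. We replace Theorem~\ref{thm:vc} by the inapproximability of {\sc SetCover} with sets of bounded size~\cite{Tre01}. In hypergraph terms, for every $A$ there is a $d$ such that it is NP-hard to distinguish $\VC(G)\le k$ from $\VC(G)>(A+1)k$ when every vertex lies in at most $d$ edges.

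Run the same reduction with $\eps=1/((A+3)d)$, now accepting trees of size up to $As$. The Yes case is unchanged, and acceptance implies
\[
\VC(G)\le A(k+\eps m)+3\eps m\le Ak+(A+3)\eps dk=(A+1)k.\qedhere
\]
\end{proof}

\begin{remark}[DNF hypotheses]
The No case of Lemma~\ref{lem:main} also holds for DNFs, with size measured by the number of terms. A term that accepts the first input in~\eqref{eq:triple} and rejects the other two must contain the positive literals $y_j$ and $x_v$ for some $v\in e$, so we can tag terms in place of leaves. Hence Theorem~\ref{thm:main} and both corollaries remain true when the learner may output a DNF of the stated size.
\end{remark}

\end{document}
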